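# EigenGame Collapsed: When an unbiased update is worse than a biased one

Claude

*Autonomous unpublished manuscript*

## Abstract

μ-EigenGame learns the top-$k$ eigenvectors of a covariance matrix from unbiased minibatch updates. Its convergence guarantee is asymptotic, and finite-sample rates were left open. We construct a bounded $d$-dimensional dataset on which minibatch noise drives the second player onto the first. We study the algorithm in the form covered by that guarantee (Riemannian projection, a shared minibatch and step size, exact arithmetic), started at random, with steps bounded strictly below $2/\lambda_1$. Finding the second eigenvector then takes $\Omega(d^2)$ samples for every schedule of step and batch sizes, even an adaptive one, and this is tight up to logarithms. With a constant batch size and steps decaying like $1/t$ from a constant initial value, it takes $\exp(\Omega(d/\log d))$ samples. On the same data, Oja's algorithm and the original, biased EigenGame with batch size two both reach a fixed accuracy with $O(d\log d)$ samples.

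## 1 Introduction

When a dataset is too large for memory, its principal components must be learned from minibatches. Oja's algorithm does this by orthogonalizing its estimates after each step. EigenGame (Gemp et al., 2021) instead gives each estimate to a player, who is penalized for aligning with the earlier players, called its *parents*.

The minibatch update of that algorithm, now called α-EigenGame, is biased. Gemp et al. (2022) replaced it with the unbiased μ-EigenGame. Their Theorem 1 gives almost sure convergence for steps such as $1/t$, and they leave finite-sample rates open. They expect the new algorithm to beat the old one at every batch size (their Section 1). They also expect comparable rates, since the two updates agree when the parents are exact (their Appendix C).

We show that both expectations can fail, already with two players. In μ-EigenGame, a child that equals its parent stays equal to it on every minibatch. Without noise this state is unstable. With noise it can attract the child from a random start, even while the parent is accurate.

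**Our contributions**: We construct a dataset with the following sample complexities for the top two eigenvectors. The accuracy and failure probability are fixed first, and the dataset depends on them. The start is random, steps are at most $\bar\eta/\lambda_1$ for a fixed $\bar\eta<2$, and the algorithms are exactly those of Section 2.

| Algorithm | Best schedule | $\eta_t=T_0/(t+T_0)$, best $T_0\ge1$, fixed batch size $\le2$ |
|---|---|---|
| Oja, batch size 1 | $O(d\log d)$ | $O(d\log d)$ |
| α-EigenGame, batch size 2 | $O(d\log d)$ | $O(d\log d)$ |
| μ-EigenGame | $\Omega(d^2)$ and $O(d^2\log^4d)$ | $\exp(\Omega(d/\log d))$ |

We also show that the collapse is permanent for a constant step $\eta$ and batch size $b$ once $\eta/b$ exceeds a constant times $1/d$. The asymptotic guarantee therefore cannot be improved to a rate that matches either competitor on all data. Data parallelism does not reduce the sample cost, because the $\Omega(d^2)$ bound holds for all batch sizes.

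## 2 Preliminaries and related work

At iteration $t=0,1,\dots$ we draw $b_t$ independent samples $x$. Let $A$ be the minibatch average of $xx^\top$ and let $C=\mathbb E[xx^\top]$. We seek the top two eigenvectors of $C$. Players ignore their children, so our lower bounds persist when more players are added.

EigenGame has been extended to generalized eigenvalue problems (Gemp et al., 2023; Chapman et al., 2022). Liao et al. (2025) prove rates for a related parallel deflation method with access to $C$. We know of no published sample lower bound specific to μ-EigenGame.

For Oja's algorithm, the bounds of Allen-Zhu and Li (2017) and Xu and Li (2026) require at least order $d^2$ samples at our spectrum, so they cannot separate it from μ-EigenGame. The information-theoretic lower bound $\Omega(k\lambda_k/\mathrm{gap}^2)$ of Allen-Zhu and Li is of order $d$ at our parameters. We therefore prove both sides of the separation directly.

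It is known that gradient noise can make an invariant set attractive in neural network training (Sato et al., 2020; Ziyin et al., 2023). Chen et al. (2023) call this *stochastic collapse* and identify the role of the ratio of step size to batch size. We show that it occurs in μ-EigenGame from a random start, and turn it into a bound over all schedules. Steps proportional to $1/t$ are also known to be slow when their constant is too small (Nemirovski et al., 2009). In our example they are slow however long the decay is delayed.

**The algorithms.** Let $v$ and $w$ be the unit vectors of the parent and the child. They start independent and uniform on the sphere. Put $P=I-vv^\top$. Each algorithm computes $\tilde v,\tilde w$ and then normalizes them. μ-EigenGame (Algorithm 1 of Gemp et al., 2022) uses

$$\tilde v=v+\eta PAv,\qquad \tilde w=w+\eta(I-ww^\top)PAw. \tag{1}$$

Its data-parallel form (their Algorithm 2) is the same update, with $b_t$ the total batch size. α-EigenGame has the same parent, and replaces $PA$ in the child's update by

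$$B=A-\frac{Avv^\top A}{v^\top Av},$$

with $B=0$ if the denominator vanishes. Oja's algorithm applies Gram–Schmidt to $v+\eta Av$ and $w+\eta Aw$.

**The dataset.** Let $\tau>0$ be a small constant and $\lambda=2\tau/d$. A sample is $x=e_1+\xi$, where

$$\xi_1=0,\qquad \xi_2=\pm\sqrt\lambda,\qquad \xi_j=\pm\sqrt{\lambda/2}\quad(3\le j\le d),$$

with independent uniform signs. Writing $\Sigma=\mathbb E[\xi\xi^\top]$,

$$C=e_1e_1^\top+\Sigma=\operatorname{diag}(1,\lambda,\lambda/2,\dots,\lambda/2).$$

The targets are $e_1$ and $e_2$, and both eigengaps are positive. Multiplying $x$ by a random sign would center the data without changing any algorithm. Since $\|\xi\|^2=\tau$ and $A_{22}=\lambda$, every minibatch satisfies

$$\|A\|\le1+\tau,\qquad \|A-e_1e_1^\top\|\le2\sqrt\tau,\qquad |(Ay)_2|\le\sqrt{\lambda\,y^\top Ay}\ \text{ for all }y. \tag{2}$$

**Standing assumptions.** Fix $\delta\in(0,1/2)$ and $\bar\eta\in[1,2)$. A *schedule* chooses $\eta_t\in[0,\bar\eta]$ and $b_t\ge1$ from the past, before batch $t$ is drawn. It may know the distribution. We assume $\sum_t\eta_t=\infty$, which does not restrict finite runs. Constant steps above $2+o(1)$ destabilize even the noiseless parent.

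All results hold for $\tau$ sufficiently small in terms of $(\delta,\bar\eta)$, and $d$ sufficiently large in terms of $(\delta,\bar\eta,\tau)$, uniformly over schedules.

**Notation**: Subscripts on $v,w$ and other working vectors denote coordinates. Primes denote the next iterate, $\bar x$ and $\bar\xi$ are batch averages, and $\mathbb E_t$ conditions on the past. Let

$$\omega=\sqrt{1-v_1^2},\qquad H_t=\sum_{i<t}\eta_i,\qquad N_t=\sum_{i<t}b_i.$$

Positive constants $c,K$, and those implicit in $O(\cdot)$ within lemmas and proofs, depend only on $(\delta,\bar\eta)$. Constants $c_*,K_*$ may also depend on $\tau$. All may change between occurrences. "Whp" means outside an event of probability at most $\delta/50$. Fewer than fifty such events are discarded.

## 3 A child that copies its parent

If $w=\pm v$, then (1) gives $\tilde w=\pm\tilde v$. We now determine when the players approach this invariant set.

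### 3.1 Leaving the random start

At first both players grow along $e_1$ at the same rate. The child therefore has a constant component along $e_1$ by the time the parent is accurate. The proof is in Appendix A.

**Lemma 1 (Warm-up).** *For each of the three algorithms and every schedule, there is a stopping time $\sigma$, determined by the step sizes, with $H_\sigma\le2\log d$. On an event determined by time $\sigma$, which holds whp:*

*(a) For all $t\ge\sigma$, $\omega\le K\sqrt\tau$ and $|v_2|\le K\sqrt\lambda$.*

*(b) For all $t\le\sigma$, $|v_2|\le K/\sqrt d$ and $1/|v_1|\le Kq_t$, where $q_t=1+\sqrt d\big/\prod_{i<t}(1+\eta_i)$.*

*(c) For μ-EigenGame, $|w_1(\sigma)|\ge c$, and $|w_2(t)|\le K_*/\sqrt d$ for all $t\le\sigma$.*

For the rest of this section we run μ-EigenGame on this event, at times $t\ge\sigma$. Every sample then satisfies

$$\|Px\|\le K\sqrt\tau,\qquad x^\top v=v_1+O(\tau). \tag{3}$$

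### 3.2 μ-EigenGame's angle recursion

Suppose that $s=\sin\angle(v,w)>0$. Write $w=s(av+z)$, where $z\perp v$ is a unit vector and $a=\cot\angle(v,w)$. Define

$$h=\frac{w_1}{sv_1}=a+\frac{z_1}{v_1},\qquad p=PAv,\qquad L=\|\tilde v\|=\sqrt{1+\eta^2\|p\|^2},\qquad \beta=\sqrt{z^\top Az}.$$

Collapse corresponds to $|h|\to\infty$. Each step multiplies $h$ by the parent's normalization factor $L\ge1$, up to the corrections below.

**Lemma 2 (One step).** *We have $s'>0$, and there are $M>0$ and $\varepsilon$ such that*

$$h'=\frac LM(h+\varepsilon),\qquad \log M=\eta\beta^2+O(\eta^2\beta^2),\qquad |\varepsilon|\le K\sqrt\tau\,\eta\,\omega(\beta+|z_1|), \tag{4}$$

$$z_1'=z_1-\eta\,\bar x^\top z+O(\eta\tau\beta),\qquad |z_2'|\le\frac{|z_2|+K\eta\sqrt\lambda\,\beta}{M}. \tag{5}$$

*Proof.* By (3), $\beta$ and $\|p\|$ are $O(\sqrt\tau)$, and $\|PAz\|\le K\sqrt\tau\beta$. Also $|z^\top Av|,|z^\top Aw|\le2\beta$ and $|\bar x^\top z|\le\beta$.

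Put $u=w^\top PAw=s\,z^\top Aw$ and $\hat\eta=\eta/(1-\eta u)$, so that $\hat\eta-\eta=\hat\eta\eta u$. Then (1) becomes

$$\tilde w=s(1-\eta u)(a\tilde v+y),\qquad y=z+\hat\eta\big(PAz+\eta\,as\,(z^\top Aw)\,p\big). \tag{6}$$

Here $y\perp v$ and $|as|\le1$. Consequently

$$\|y-z\|\le K\eta\sqrt\tau\beta,\qquad z^\top(y-z)=\eta\beta^2+O(\eta^2\beta^2),$$

$$\tilde v^\top y=\eta p^\top y=\eta v_1\bar x^\top z+O(\eta\tau\beta).$$

Let $M$ be the length of the component of $y$ orthogonal to $\tilde v$. Then

$$M^2=\|y\|^2-(\tilde v^\top y)^2/L^2=1+2\eta\beta^2+O(\eta^2\beta^2).$$

This gives the estimate for $\log M$ and shows that $s'>0$. By (6),

$$v'=\frac{\tilde v}{L},\qquad \frac{w'}{s'}=\frac{a\tilde v+y}{M},\qquad Mz'=y-\frac{\tilde v^\top y}{L^2}\tilde v. \tag{7}$$

So the identity in (4) holds with $\varepsilon=y_1/\tilde v_1-z_1/v_1$.

Every vector $n\perp v$ has $|n_1|\le\omega\|n\|$. Hence $|z_1|\le\omega$, $|y_1-z_1|\le K\eta\omega\sqrt\tau\beta$ and $|\tilde v_1-v_1|\le K\eta\omega\sqrt\tau$. Since $|v_1|,|\tilde v_1|\ge1/2$, the bound on $\varepsilon$ follows.

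The first coordinate of the last identity in (7) gives the formula for $z_1'$, because $v_1\tilde v_1/L^2=1+O(\tau)$. For the second coordinate, (2) and Lemma 1(a) give $|(PAz)_2|\le K\sqrt\lambda\beta$ and $|p_2|,|\tilde v_2|\le K\sqrt\lambda$. Substituting these into (6) and (7) completes the proof. ∎

### 3.3 Accumulating the noise

Sums in this subsection run over $\sigma\le i<t$. Put $\bar H_t=\sum\eta_i$ and $J_t=\sum\eta_i^2/b_i$.

We use a standard Freedman-type bound (Freedman, 1975). Suppose that $|X_i|\le U$ and $\mathbb E_iX_i^2\le UY_i$, where $Y_i$ is known before batch $i$. Then whp, for all $t$ simultaneously,

$$\sum X_i\le\sum(\mathbb E_iX_i+Y_i)+KU. \tag{8}$$

Indeed, $e^x\le1+x+x^2$ on $[-1,1]$ makes $\exp\big(U^{-1}\sum(X_i-\mathbb E_iX_i-Y_i)\big)$ a supermartingale, and its maximal inequality gives (8). If $0\le X_i\le U$, apply (8) to $X_i$, and to $-X_i$ with bound $2U$, to obtain

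$$\tfrac12\sum\mathbb E_iX_i-KU\le\sum X_i\le2\sum\mathbb E_iX_i+KU. \tag{9}$$

**Lemma 3 (Cumulative bounds).** *If $s(\sigma)>0$, then whp, for all $t\ge\sigma$,*

$$\sum\eta^2\|p\|^2\ge\frac\tau4J_t-K\tau,\qquad \sum\eta\omega^2\le K\tau(1+J_t),\qquad \sum\eta(\beta^2+z_1^2)\le K(\tau+\lambda\bar H_t).$$

*Proof.* The vector $p$ averages $b$ independent copies of $(x^\top v)Px=v_1Px+O(\tau^{3/2})$. The total variance of $Px$ is $\tau-v^\top\Sigma v$. So the total variance of $p$ lies in $[\tau/(2b),2\tau/b]$. Applying (9) to $\eta^2\|p\|^2\le K\tau$ proves the first bound.

For the second, let the subscript $\perp$ delete the first coordinate. We have

$$\mathbb E_t\tilde v_\perp=\big((1-\eta v^\top Cv)I+\eta\Sigma\big)v_\perp .$$

This has norm at most $(1-c\eta)\omega$, since $v^\top Cv=1+O(\tau)$ and $\eta\le\bar\eta<2$. As $\omega'\le\|\tilde v_\perp\|$,

$$\mathbb E_t\omega'^2\le\mathbb E_t\|\tilde v_\perp\|^2\le(1-c\eta)\omega^2+2\tau\eta^2/b. \tag{10}$$

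Let $X=\|\tilde v_\perp\|^2-\omega^2$. Then $|X|\le K\sqrt\tau\eta\|p\|\le K\tau$. Because $\|\mathbb E_tp\|\le2\omega$, we also have $\mathbb E_tX^2\le K\tau(\eta\omega^2+\tau\eta^2/b)$. Apply (8) with $U$ a large enough constant multiple of $\tau$ that $Y$ absorbs at most half of the negative drift in (10). Since $X\ge\omega'^2-\omega^2$,

$$-K\tau\le\sum X\le-\frac c2\sum\eta\omega^2+K\tau(1+J_t).$$

For the third, note that $\mathbb E_t\bar x^\top z=z_1$ and $\mathbb E_t\beta^2=z^\top Cz\le z_1^2+\lambda$. By (5),

$$\mathbb E_tz_1'^2-z_1^2\le-2\eta z_1^2+(\eta^2+K\eta\tau)(z_1^2+\lambda)\le-c\eta z_1^2+K\eta\lambda. \tag{11}$$

The increment $X=z_1'^2-z_1^2$ satisfies $|X|\le K\sqrt\tau\eta\beta\le K\tau$ and $\mathbb E_tX^2\le K\tau\eta(z_1^2+\lambda)$. The same use of (8) gives $\sum\eta z_1^2\le K(\tau+\lambda\bar H_t)$. Finally, apply (9) to $\eta\beta^2\le K\tau$. ∎

## 4 The sample complexity of μ-EigenGame

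### 4.1 Convergence to the parent

**Theorem 1 (Collapse).** *Under the standing assumptions there is a constant $K_0=K_0(\delta,\bar\eta)$ with the following property. Run μ-EigenGame with any schedule, and define*

$$\Lambda_t=\frac{\tau}{20}\sum_{\sigma\le i<t}\eta_i\Big(\frac{\eta_i}{b_i}-\frac{K_0}{d}\Big).$$

*With probability at least $1-\delta$, every $t\ge\sigma$ with $\min_{\sigma\le i\le t}\Lambda_i\ge-1$ satisfies*

$$s(t)\le K\,s(\sigma)\,e^{-\Lambda_t}. \tag{12}$$

*In particular, if $\eta$ and $b$ are constant and $\eta/b>K_0/d$, then on this event $\sin\angle(v,w)\to0$ geometrically, while $\sin\angle(v,e_1)\le K\sqrt\tau$ for all $t\ge\sigma$.*

*Proof.* If $s(\sigma)=0$, then $s$ remains zero. Otherwise Lemma 1(c) gives $|h(\sigma)|\ge c/s(\sigma)\ge c$.

Suppose that $|h(i)|\ge e^{-2}|h(\sigma)|$ for $\sigma\le i<t$. At these times $|\varepsilon|\le K\tau^{3/2}\le|h|/2$. So Lemma 2 gives

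$$\log\frac{|h'|}{|h|}\ge\frac14\eta^2\|p\|^2-K\eta\beta^2-K\sqrt\tau\,\eta(\omega^2+\beta^2+z_1^2).$$

Summing and using Lemma 3, for small $\tau$ and a suitable $K_0$,

$$\log\frac{|h(t)|}{|h(\sigma)|}\ge\Big(\frac\tau{16}-K\tau^{3/2}\Big)J_t-K\lambda\bar H_t-K\tau\ge\Lambda_t-1.$$

If $\Lambda_t\ge-1$, the supposition extends to time $t$. By induction the last display holds at all the stated times. Finally, $s(t)\le2/|h(t)|$ gives (12). ∎

### 4.2 No schedule avoids the cost

The child needs a total step length of order $d$ to make progress. Covering that length with few samples makes $\Lambda_t$ large.

**Theorem 2 (Lower bounds).** *Under the standing assumptions there is $c_*>0$ such that μ-EigenGame has the following properties.*

*(a) For every schedule, with probability at least $1-\delta$, we have $|\langle w(t),e_2\rangle|\le\delta$ at all times with $N_t\le c_*d^2$.*

*(b) Let $b_t=b$ and $\eta_t=\eta_0T_0/(t+T_0)$, where $T_0\ge1$ and $0<\eta_0\le\bar\eta$. With probability at least $1-\delta$, we have $|\langle w(t),e_2\rangle|\le\delta$ for all $t\ge1$ with*

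$$1+\log t\le\frac{c_*\eta_0d}{b\log d}.$$

*If $\eta_0T_0>8\log d$, the factor $\log d$ in this bound can be removed.*

*Proof.* Lemma 1 covers $t\le\sigma$, and also the case $s(\sigma)=0$. For the remaining cases we use the events of Lemmas 1 and 3, on which Theorem 1 holds. We first prove a criterion, with $K_1$ a sufficiently large constant:

> If $\Lambda_i\ge-1$ for all $\sigma\le i\le t$, and either $\Lambda_t\ge K_1$ or $\bar H_t\le d$, then $|w_2(t)|\le\delta$.

We have $|w_2|\le|v_2|+s|z_2|$ and $|v_2|\le K\sqrt\lambda$. If $\Lambda_t\ge K_1$, the claim follows from (12). If $\bar H_t\le d$, Lemma 3 gives $\sum\eta\beta^2\le K\tau$, and Cauchy–Schwarz gives $\sum\eta\sqrt\lambda\beta\le K\tau$. Iterating (5) yields $|z_2(t)|\le2|z_2(\sigma)|+K\tau$. Then (12) and Lemma 1 give

$$s(t)|z_2(t)|\le Ks(\sigma)|z_2(\sigma)|+K\tau\le K\big(|w_2(\sigma)|+|v_2(\sigma)|\big)+K\tau\le\delta/2 .$$

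This proves the criterion. Below we write $\nu_t=\bar H_t/d$.

(a) Cauchy–Schwarz gives $\bar H_t^2\le J_tN_t$. Whenever $N_t\le c_*d^2$, therefore,

$$\Lambda_t\ge\frac\tau{20}\,\nu_t\Big(\frac{\nu_t}{c_*}-K_0\Big).$$

For small $c_*$ the right side is always at least $-1$, and it is at least $K_1$ when $\nu_t\ge1$. The criterion applies.

(b) We have $H_t\le\eta_0T_0(1+\log t)$. If $\eta_0T_0\le8\log d$, then $H_t\le16c_*d\le d$ throughout the stated range. Hence $\Lambda_t\ge-\tau K_0/20\ge-1$, and the criterion applies.

Now let $\eta_0T_0>8\log d$ and $1+\log t\le c_*\eta_0d/b$. Since $H_{\lfloor T_0\rfloor}\ge\eta_0T_0/4>2\log d$, we have $\sigma\le T_0$. Every step with $i\le3T_0$ has $\eta_i\ge\eta_0/4$. Thus $J_t\ge\eta_0\bar H_t/(4b)$ if $t\le3T_0$, and $J_t\ge T_0\eta_0^2/(16b)$ if $t>3T_0$. In both cases

$$J_t\ge\frac{\eta_0\bar H_t}{16b(1+\log t)}\ge\frac{\nu_t}{16c_*}.$$

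For small $c_*$ this gives $\Lambda_t\ge K_1\nu_t$, and the criterion applies again. ∎

### 4.3 Separation and tightness

The difficulty comes from the update rule, since the other two algorithms learn this dataset quickly. The proof is in Appendix B.

**Theorem 3 (Upper bounds).** *Under the standing assumptions there is $K_*$ with the following property. For deterministic steps, let $T$ be the first time with $H_T\ge K_*d\log d$. With probability at least $1-\delta$,*

$$\langle v(T),e_1\rangle^2\ge1-\delta\qquad\text{and}\qquad\langle w(T),e_2\rangle^2\ge1-\delta$$

*in each of these cases:*

*(a) α-EigenGame with $b=2$ and any deterministic steps in $[0,\bar\eta]$;*

*(b) Oja's algorithm with $b=1$ and any deterministic steps in $[0,\bar\eta]$;*

*(c) μ-EigenGame with $b=1$ and $\eta=1/(d\log^3d)$.*

Part (c) uses at most $2K_*d^2\log^4d$ samples, so Theorem 2(a) is tight up to logarithms.

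For a direct comparison, take $b=2$ and $\eta_t=T_0/(t+T_0)$ with $T_0=2K_*d\log d$. These steps are square-summable and not summable, as the asymptotic theorem of Gemp et al. (2022) requires. α-EigenGame succeeds within $\lceil T_0\rceil$ iterations. With the same steps and batches, the second player of μ-EigenGame has overlap at most $\delta$ with its target for $e^{c_*d}$ iterations.

## 5 Discussion

### 5.1 Why unbiasedness is not enough

The following explanation is heuristic. The child's update is unbiased given the current parent. However, the parent fluctuates on a much shorter time scale than the child learns on, so the child responds to the time average of $PC$. The first diagonal entry of $PC$ is $\omega^2$, whose average is of order $\eta\tau/b$. When this leftover variance exceeds $\lambda=2\tau/d$, the child prefers $e_1$ to $e_2$. An analysis with an exact or frozen parent cannot see this effect.

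The nonlinear penalty of α-EigenGame removes the dominant direction within each batch. On our dataset its bias essentially halves the remaining covariance, which leaves the target unchanged.

### 5.2 Scope

Our lower bounds concern update (1). They do not cover momentum, separate steps or minibatches for each player, or the variant without tangent projection used in the experiments of Gemp et al. (2022). Theorems 1 and 2(b) rely on angles that can become exponentially small, and rounding would limit that effect in floating point. We do not claim that α-EigenGame is better on all data.

## 6 Conclusion

Minibatch noise can make the second player of μ-EigenGame converge to the first. On our dataset, with steps bounded strictly below $2/\lambda_1$, the best schedule costs $d^2$ samples up to logarithms. Oja's algorithm and α-EigenGame need only $O(d\log d)$. Any general finite-sample theorem for update (1) must allow for this gap, and for the exponential delay under $1/t$ steps with small batches.

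## A Warm-up from a random start

*Proof of Lemma 1.* Put $\rho=v^\top Av$. In all three algorithms, $v'$ is the normalization of $v+\gamma PAv$ for some $\gamma\in[\eta/3,\eta]$. For Oja's algorithm $\gamma=\eta/(1+\eta\rho)$, and otherwise $\gamma=\eta$. Since $\gamma\rho$ is bounded away from $2$, (2) gives

$$|v_2'|\le(1-c\gamma\rho)|v_2|+\gamma\sqrt{\lambda\rho}. \tag{13}$$

We treat μ-EigenGame. For the other two algorithms, delete every mention of $w$.

**Step 1: linear growth.** Choose constants $\ell,R$ so that whp the first two coordinates of $v(0)$ and $w(0)$ have magnitudes in $[\ell/\sqrt d,R/\sqrt d]$. Let $G_t=\prod_{i<t}(1+\eta_i)$. Then

$$G_t\ge e^{H_t/2},\qquad \sum_{i<t}\eta_iG_i\le G_t,\qquad \sum_i\frac{\eta_i}{G_{i+1}}\le1. \tag{14}$$

Let $\sigma_0$ be the first time with $G_t\ge c_0\sqrt d$, for a small constant $c_0$ chosen below. Then $G_{\sigma_0}\le3c_0\sqrt d$ and $H_{\sigma_0}\le\log d+2$.

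Let $r^2$ be the batch average of $(\xi^\top v)^2+(\xi^\top w)^2$, and put $m=|v_1|+|w_1|+r$. Then $r\le1$, $\mathbb E_tr^2\le2\lambda$, and $v^\top Av,\,w^\top Aw\le m^2$. Expanding the update and its normalization gives

$$v_1'=(1+\eta)v_1+\eta\bar\xi^\top v+O(\eta m^3),$$

and the same formula with $w$ in place of $v$. Therefore

$$\frac{v_1(t)}{G_t}=v_1(0)+\sum_{i<t}\frac{\eta_i\,\bar\xi(i)^\top v(i)}{G_{i+1}}+O\Big(\sum_{i<t}\frac{\eta_im_i^3}{G_{i+1}}\Big), \tag{15}$$

and likewise for $w$.

By (14), each of the two martingales has variance at most $\lambda$. Doob's inequality bounds both, whp and at all times, by $K\sqrt\lambda\le\ell/(4\sqrt d)$. Markov's inequality gives $\sum_{i<\sigma_0}\eta_ir_i^2\le K(\log d)/d$ whp.

Suppose that $t\le\sigma_0$ and $|v_1(i)|,|w_1(i)|\le2RG_i/\sqrt d$ for all $i<t$. The last term of (15) is then at most

$$KG_t^2d^{-3/2}+K(\log d)/d\le\ell/(4\sqrt d),$$

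provided $c_0$ is small. By induction,

$$\frac{\ell G_t}{2\sqrt d}\le|v_1(t)|,\,|w_1(t)|\le\frac{2RG_t}{\sqrt d}\qquad(t\le\sigma_0).$$

In particular $|v_1(\sigma_0)|,|w_1(\sigma_0)|\ge c$. By (14) and Cauchy–Schwarz, $\sum_{i<\sigma_0}\eta_im_i\le K$. Then (13) gives $|v_2|\le K/\sqrt d$ up to time $\sigma_0$. The rest of the proof holds for every sequence of batches.

**Step 2: the parent settles.** Let $\phi$ be the angle between $v$ and the line through $e_1$, and suppose $\cos\phi\ge c$. If $A$ were $e_1e_1^\top$, the update would rotate $v$ toward that line by

$$\arctan(\gamma\sin\phi\cos\phi)\in[c\gamma\phi,\gamma\phi].$$

As $\gamma\le\bar\eta<2$, the new angle would be at most $(1-c\gamma)\phi$. Normalization from a tangent plane to the sphere is 1-Lipschitz, so (2) gives

$$\phi'\le(1-c\gamma)\phi+2\gamma\sqrt\tau .$$

Thus $\phi'\le\max(\phi,K\sqrt\tau)$, which preserves the lower bound on $\cos\phi$. Also $\rho\ge v_1^2-2\sqrt\tau\ge c$. Iterating the last display and (13), for all $t\ge\sigma_0$,

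$$\phi(t)+\sqrt d\,|v_2(t)|\le K\sqrt\tau+Ke^{-c(H_t-H_{\sigma_0})}. \tag{16}$$

Let $\sigma$ be the first time at which the exponential in (16) is at most $\sqrt\tau$. Then $H_\sigma-H_{\sigma_0}\le K\log(1/\tau)$, so $H_\sigma\le2\log d$. This proves (a) and (b). It also gives $\sum_{\sigma_0\le i<\sigma}\eta_i\omega_i\le K$.

**Step 3: the child keeps its first coordinate.** If $A$ were $e_1e_1^\top$, then $\|Pe_1\|=\omega$ would give

$$|\tilde w_1|\ge(1+\eta\omega^2-\eta\omega)|w_1|\ge e^{-2\eta\omega}|w_1|,\qquad \|\tilde w\|\le1+\eta\omega .$$

Here we used $\eta\omega(1-\omega)\le1/2$. For the actual batch, (2) and the Lipschitz bound give $|w_1'|\ge e^{-3\eta\omega}|w_1|-2\eta\sqrt\tau$. Hence

$$|w_1(\sigma)|\ge e^{-K}|w_1(\sigma_0)|-K\sqrt\tau\log(1/\tau)\ge c .$$

Finally, (1), (2) and (b) give $|w_2'|\le(1+K\eta m)|w_2|+K\eta m/\sqrt d$ for $t<\sigma$. Since $\sum_{i<\sigma}\eta_im_i\le K\log(1/\tau)$, we obtain $|w_2|\le K_*/\sqrt d$. ∎

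## B Upper bounds

Steps are now deterministic, so $\sigma$ and $T$ are too. We take $K_*=K/\tau$ with $K$ large, so that $\lambda H_T$ is a large constant multiple of $\log d$. Lemma 1(a) already proves the claim about $v$.

**Lemma 4 (Learning the second direction).** *Let $n(t)$ be adapted unit vectors with $n'\propto n+\eta g$. Suppose that $n(0)$ is, up to sign, uniform on the unit sphere of $\mathbb R^d$ or of $e_1^\perp$. Assume the following.*

*(i) For $t<\sigma$ there are $\pi_t\ge0$ with $\mathbb E_t\pi_t\le K\sqrt\lambda\,q_t$ such that, on the event of Lemma 1, $\|g\|+\sqrt d\,|g_2|\le K\pi_t$ whenever $\eta\pi_t\le1/4$.*

*(ii) For $t\ge\sigma$, on that event, there are a deterministic $\kappa_t\in[1/3,1]$ and a random $\varrho\in[0,K]$ such that*

$$\mathbb E_t\varrho^2\le K\lambda,\qquad \|g\|\le K\sqrt\tau\varrho,\qquad |g_2|\le K\sqrt\lambda\varrho,$$

$$n^\top\mathbb E_tg\le\kappa_t\,n^\top\Sigma n+K\sqrt\tau\lambda,\qquad \mathbb E_tg_2=\kappa_t\lambda n_2+O(\lambda^{3/2}).$$

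*Then whp $n_2(T)^2\ge1-K\tau^{1/4}$.*

*Proof.* By (14), $\sum_{t<\sigma}\eta_tq_t\le4\sqrt d$. So whp $\sum_{t<\sigma}\eta_t\pi_t\le K\sqrt\tau$. Condition (i) then gives $|n_2'-n_2|\le K\eta\pi_t(|n_2|+d^{-1/2})$. Whp $c\le\sqrt d\,|n_2(0)|\le K$. The total change up to time $\sigma$ is therefore at most $K\sqrt{\tau/d}$, and $|n_2(\sigma)|\ge c/\sqrt d$.

Condition on the past at time $\sigma$. Put $F=n_2^{-2}$, and stop the process if $F>d/\sqrt\tau$. Before stopping, $\sqrt\lambda\le2\tau^{1/4}|n_2|$. Thus $\chi=\eta g_2/n_2$ satisfies $|\chi|\le K\eta\tau^{1/4}\varrho\le1/2$, and

$$\frac{F'}F=\frac{1+2\eta n^\top g+\eta^2\|g\|^2}{(1+\chi)^2}=1+2\eta n^\top g-2\chi+O(\eta^2\|g\|^2+\chi^2).$$

Take expectations, using (ii) and $\lambda-n^\top\Sigma n\ge\frac\lambda2(1-1/F)$. For small $\tau$,

$$\mathbb E_t(F'-1)\le(1-\eta\lambda/4)(F-1)+K\tau^{1/4}\eta\lambda .$$

The stopped process has mean at most $Kd$ at time $T$, so stopping has probability at most $K\sqrt\tau$. The same recursion gives

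$$\mathbb E\big[(F(T)-1)\mathbf 1_{\text{not stopped}}\big]\le Kd\,e^{-\lambda(H_T-H_\sigma)/4}+K\tau^{1/4}\le K\tau^{1/4}.$$

Markov's inequality completes the proof. ∎

### B.1 α-EigenGame

*Proof of Theorem 3(a).* Let $D$ be half the difference of the two samples. Then $A=\bar x\bar x^\top+DD^\top$ and $\mathbb E[DD^\top]=\Sigma/2$. Direct substitution gives

$$B=rr^\top,\qquad r=\frac{D-\vartheta\bar x}{\sqrt{1+\vartheta^2}},\qquad \vartheta=\frac{v^\top D}{v^\top\bar x}.$$

If $v^\top\bar x=0$, take $r=\bar x$, or $r=0$ if also $v^\top D=0$. Note that $r_2^2\le A_{22}=\lambda$. We apply Lemma 4 with

$$n=w,\qquad \varrho=|r^\top w|,\qquad g=\frac{(r^\top w)\,r}{1-\eta\varrho^2}.$$

For (i), separate the cases $|v^\top\bar\xi|\ge|v_1|/2$ and $|v^\top\bar\xi|<|v_1|/2$ to get

$$\min(1,|\vartheta|)\le2\big(|v^\top D|+|v^\top\bar\xi|\big)/|v_1|.$$

By Lemma 1(b),

$$\varrho\le\pi_t:=|D^\top w|+Kq_t\big(|v^\top D|+|v^\top\bar\xi|\big),$$

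and $\mathbb E_t\pi_t\le K\sqrt\lambda q_t$. If $\eta\pi_t\le1/4$, then $\eta\varrho^2\le1/2$, and the bound on $g$ follows.

For (ii), Lemma 1(a) gives $|v^\top\bar x|\ge1/2$. Hence $|\vartheta|\le K\tau$, $\mathbb E_t\vartheta^2\le K\tau\lambda$ and $\|r-D\|\le K|\vartheta|$. It follows that $\|r\|\le K\sqrt\tau$ and

$$\mathbb E_t\varrho^2\le\tfrac12w^\top\Sigma w+K\sqrt\tau\lambda .$$

With $\kappa_t=1/2$, this proves every condition except the last. For the last, expand

$$g_2=D_2\,D^\top w-D_2\,\vartheta\,\bar x^\top w+O\big(\sqrt\lambda(\varrho^2+\vartheta^2)\big).$$

The first term has mean $\lambda w_2/2$, and the remainder has mean $O(\lambda^{3/2})$. Given $\bar x$, the coordinates of $D$ are independent and symmetric, so

$$\big|\mathbb E_t[D_2\,v^\top D\mid\bar x]\big|\le\lambda|v_2|\le K\lambda^{3/2}.$$

The middle term therefore also has mean $O(\lambda^{3/2})$. Lemma 4 proves the claim. ∎

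### B.2 Oja's algorithm and μ-EigenGame

*Proof of Theorem 3(b) and (c).* Here $A=xx^\top$. Let $\zeta$ be a unit vector spanning $\operatorname{span}(v,w)\cap e_1^\perp$. Initially it is uniform up to sign. Put

$$\theta=v/v_1-e_1,\qquad f=x-v/v_1=\xi-\theta .$$

Let $\hat x=x$ for Oja's algorithm and $\hat x=Px$ for μ-EigenGame. In both cases $\tilde v=v+\eta(x^\top v)\hat x$, and hence

$$\tilde v_1\hat x-\hat x_1\tilde v=v_1f. \tag{17}$$

For Oja's algorithm, the new plane is spanned by $\tilde v$ and $\zeta+\eta(\xi^\top\zeta)\hat x$.

For μ-EigenGame, write $w\propto a_0v+\zeta$. With $\hat\eta$ as in Lemma 2,

$$\tilde w\propto a_0\tilde v+\zeta+\big[\hat\eta\,\xi^\top\zeta+a_0(\hat\eta-\eta)x^\top v\big]\hat x .$$

At all times $\hat\eta-\eta=O(\eta^2s)$. Also $s\le1/\|a_0v+\zeta\|$, which implies $|a_0|s\le2$. Since $\eta\le\lambda$ in case (c), the bracket equals $\eta(\xi^\top\zeta+O(\lambda))$.

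By (17), both algorithms therefore satisfy

$$\zeta'\propto\zeta+\eta g,\qquad g=\frac{v_1}{\tilde v_1}\big(\xi^\top\zeta+O(\lambda)\big)f .$$

We apply Lemma 4 with $n=\zeta$ and $\varrho=|\xi^\top\zeta|+\lambda$.

Before $\sigma$, Lemma 1(b) gives $\|v_1f\|\le3$, $|v_1f_2|\le K/\sqrt d$ and $|\tilde v_1|\ge|v_1'|\ge c/q_t$. So (i) holds with $\pi_t=q_t\varrho$.

After $\sigma$, we have $\|f\|\le K\sqrt\tau$ and $|f_2|\le K\sqrt\lambda$. For Oja's algorithm $\tilde v_1/v_1=1+\eta+\eta\xi^\top\theta$, and we take $\kappa_t=1/(1+\eta)$. For μ-EigenGame $\tilde v_1/v_1=1+O(\lambda)$, and we take $\kappa_t=1$. In both cases

$$g=(\kappa_t\xi^\top\zeta+\Delta)f,\qquad \mathbb E_t|\Delta|\le K\lambda .$$

Since $\mathbb E_t[(\xi^\top\zeta)f]=\Sigma\zeta$, condition (ii) follows.

Thus whp $\zeta_2(T)^2\ge1-K\tau^{1/4}$. The unit vector of the plane orthogonal to $v$ is $z=\pm P\zeta/\|P\zeta\|=\pm\zeta+O(\sqrt\tau)$. For Oja's algorithm $w=z$, which proves (b).

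For (c), it remains to show that $h(T)=o(1)$ whp. This gives $a=O(\sqrt\tau)$ and so $w=z+O(\sqrt\tau)$.

Since $\eta=o(1)$, identity (6) also holds before $\sigma$, with $y=z+O(\eta)$. Hence $s'\ge(1-K\eta)s$. Whp $s(0)\ge1/2$, so $|h(\sigma)|\le2/s(\sigma)\le d^K$.

After $\sigma$, Lemma 2 gives $\log M\ge\eta\beta^2/2\ge0$ and $|\varepsilon|\le K\eta$. The product of the factors $L$ up to time $T$ is at most $e^{K\eta H_T}\le2$. At $T_1=\lceil T/2\rceil$ we therefore still have $|h(T_1)|\le d^K$, with an exponent independent of $K_*$. Iterating (4) from there,

$$|h(T)|\le2d^K\exp\Big(-\frac12\sum_{T_1\le t<T}\eta\beta_t^2\Big)+2\sum_{T_1\le t<T}|\varepsilon_t|. \tag{18}$$

Because $\mathbb E_t\beta^2\ge\lambda/2$, inequality (9) shows that whp the exponential is at most $\exp(1-\lambda H_T/20)$. The first term of (18) is then $o(1)$ by the choice of $K_*$.

For the second term, condition on the past at time $\sigma$ and iterate (10) and (11). For $t\ge T_1$ this gives $\mathbb E\omega^2\le K\eta$ and $\mathbb E(\beta^2+z_1^2)\le K\lambda$. By (4) and Cauchy–Schwarz,

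$$\mathbb E\sum_{T_1\le t<T}|\varepsilon_t|\le KH_T\sqrt{\eta\lambda}\le\frac{K_*}{\sqrt{\log d}}.$$

By Markov's inequality the second term of (18) is also $o(1)$ whp. This proves (c). ∎
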